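# The Limits of Dispersion Minimization in Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gong, Yang and Wang (2024) derived the VMTD algorithm from the variance of the Bellman error and proved that it converges on-policy. We determine how far the variance can be replaced by another measure of dispersion, in terms of the mean semi-gradient dynamics. An objective that is stable at every discount factor $\gamma$ must be a function of the variance. At a fixed $\gamma$ there are two sharp limits. First, a convex objective that tolerates all errors of bounded $p$-th moment ($p<2$), or controls the $p$-th moment ($p>2$), is unstable for $\gamma>1/C_p$, where $C_p$ is the $L^p$ norm of the centering operator. The central $p$-th moment attains this threshold. Second, a continuous objective that converges for all rewards, convex or not, must rank error distributions as the variance does, up to the optimal factor $(1+\sqrt{1-\gamma^2})/(1-\sqrt{1-\gamma^2})$. All lower bounds use on-policy data, exact Bellman errors and one feature.

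## 1 Introduction

A temporal-difference (TD) algorithm is usually obtained by choosing an objective and following its semi-gradient. This paper asks which choices give a sound algorithm under linear function approximation.

For quadratic objectives, on-policy convergence goes back to Tsitsiklis and Van Roy (1997). Chen et al. (2024) replaced the mean square of the Bellman error by its variance. The resulting update is closely related to reward centering (Naik et al. 2024; Chen et al. 2025). Sakha, Kamalapurkar and Meyn (2026) study the stability of relative TD learning, and Antrobius and Zhang (2026) show that differential TD can diverge off-policy. All of these updates are linear in the error.

For other objectives, the closest result we know is that of Asadi et al. (2023). They prove convergence when the strong convexity of the loss in the online parameter exceeds the Lipschitz constant of its gradient in the target parameter. This is a sufficient condition, checked instance by instance. The Huber and absolute Bellman errors (Patterson, Liao and White 2023) and the logistic Bellman error (Bas-Serrano et al. 2021) have been optimized by true-gradient methods, which are outside our scope.

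Variance is one of many measures of dispersion (Rockafellar, Uryasev and Zabarankin 2006). The mean absolute deviation is less sensitive to outliers, and the span controls the worst state. Could the program of Chen et al. have been carried out with one of these instead?

**This paper makes three contributions.**

1. Only functions of the variance are stable at all discount factors (Theorem 1).
2. We find the exact trade-off between the discount factor and the tail behavior of a convex objective (Theorems 2 and 3).
3. We find the exact factor by which an objective can depart from the variance and still converge for all rewards (Theorem 4).

The objective need not be the expectation of a loss, and Theorems 1 and 4 do not assume convexity.

## 2 Background

### 2.1 Markov Reward Process and VMTD

An *instance* consists of a finite irreducible transition matrix $P$ with stationary distribution $d$, a reward vector $r$, and features $\phi(s)\in\mathbb R^m$ with nonsingular covariance under $d$. We treat functions of the state as random variables under $d$. Stationarity gives $\|PX\|_p\le\|X\|_p$ for $1\le p\le\infty$. The value estimate and its Bellman error are
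$$V_\theta=\theta^\top\phi,\qquad \Delta_\theta=r+\gamma PV_\theta-V_\theta,\qquad 0<\gamma<1 .$$

VMTD tracks the mean TD error on a fast time scale and subtracts it from the update. Its mean dynamics are
$$\dot\theta=\mathbb E[(\Delta_\theta-\mathbb E\Delta_\theta)\phi].\tag{1}$$
Theorem 2 of Chen et al. (2024) rests on the fact that (1) has a globally attracting point on every instance and at every $\gamma$.

Throughout, random variables take finitely many values, $X\sim Y$ means equality in law, and $\sigma$ is a uniform sign independent of everything else.

### 2.2 The Norm of Centering

Let $C_p$ be the least constant such that
$$\|f-\mathbb Ef\|_p\le C_p\|f\|_p\tag{2}$$
on every probability space. Then $C_1=C_\infty=2$ and $C_2=1$. For $1<p<\infty$,
$$C_p=\max_{0<a<1}\big(a^{p-1}+(1-a)^{p-1}\big)^{\frac1p}\Big(a^{\frac1{p-1}}+(1-a)^{\frac1{p-1}}\Big)^{1-\frac1p},$$
equality in (2) is attained by a two-valued $f$, and $C_p\to2$ as $p\to\infty$. These facts are due to Franchetti (1990) and Móri (2009); see Section 1 of Shargorodsky and Sharia (2020). By the Riesz–Thorin theorem, $\log C_p$ is convex in $1/p$. Hence $C_p$ does not decrease as $p$ moves away from $2$.

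## 3 Dispersion Minimization Algorithms

### 3.1 General Objectives

An *objective* is a real function $J(W)$ of the law of $W$ that satisfies $J(W+c)=J(W)$ for constants $c$ and is locally Lipschitz on each finite probability space. We use two subclasses.

- $J$ is a *convex objective* if it is convex and nonnegative, vanishes exactly on constants, and satisfies $J(\mathbb E[W\mid Z])\le J(W)$.
- $J$ is *continuous* if, for each finite set of values, it is continuous on the simplex of laws on that set.

Let $\partial J$ be the Clarke gradient for the inner product $\mathbb E[XY]$. It is the gradient when $J$ is $C^1$ and the subdifferential when $J$ is convex. We use the following facts (Clarke 1983, Chapter 2).

- $\partial J$ is upper semicontinuous, has nonempty compact convex values, and contains the gradient wherever that exists.
- Mean value theorem: $J(W')-J(W)=\mathbb E[g(W'-W)]$ for some $g\in\partial J(W'')$, with $W''$ in the open segment from $W$ to $W'$.
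- Chain rule: $\partial(J\circ L)(W)\subseteq L^*\partial J(LW)$ for linear $L$.

Shift invariance gives $\mathbb Eg=0$ for all $g\in\partial J(W)$. The semi-gradient dynamics of $J$ are
$$\dot\theta\in H(\theta):=\{\mathbb E[g\phi]:g\in\partial J(\Delta_\theta)\}.\tag{3}$$
For $J=\frac12\mathrm{Var}$ this is (1). By a solution we mean a maximal solution.

We call $J$ **convergent at $\gamma$** if on every instance all solutions of (3) tend to one common point. We call $J$ **stable at $\gamma$** if on every instance with $r=0$ all solutions tend to $0$. By translation, stability says that the algorithm finds the true value function whenever the features can represent it.

### 3.2 Central Moments

For $1\le p\le\infty$, the central moment objective is
$$J_p(W)=\tfrac12\min_\omega\|W-\omega\|_p^2 .$$
It is a convex objective. The cases $p=1,2,\infty$ correspond to the mean absolute deviation, the variance and the span.

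A small example shows what can go wrong. Take the deterministic cycle on five states, with $r=0$, $\gamma=0.9$ and $\phi=(0,13,11,8,4)$. Then
$$\Delta_\theta=\theta\,(11.7,\,-3.1,\,-3.8,\,-4.4,\,-4).$$
VMTD gives $\dot\theta=-21.476\,\theta$. For $J_1$ the gradient is $g=3.4\,\theta\,(1,1,0,-1,-1)$, which gives $\dot\theta=+0.68\,\theta$.

### 3.3 Asymmetric Variance

For $K\ge1$, let $\ell(x)=Kx^2/2$ for $x\ge0$ and $\ell(x)=x^2/2$ for $x<0$. Define
$$J^K(W)=\min_\omega\mathbb E\,\ell(W-\omega).$$
This is a continuous convex objective. Its gradient is $\ell'(W-\omega)$ at the minimizing $\omega$. The loss is that of Newey and Powell (1987), and asymmetric weighting of TD errors is due to Mihatsch and Neuneier (2002).

## 4 Theoretical Analysis

We first turn the behavior of (3) into an inequality between values of $J$. We use the following observation for a single feature:

> **(B)** If $H(t)$ contains a positive number, then some solution stays in $[t,\infty)$.

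Indeed, if $0\in H(t)$, the constant solution works. Otherwise the interval $H(t)$ is positive. By upper semicontinuity so is $H$ near $t$, and no solution crosses $t$ downward.

**Lemma 1 (Comparison).** *Let $R,X,Y$ be jointly distributed with $X\sim Y$, and put*
$$j(t)=J\big(R+\sigma(tX-Y)\big).$$
*If $J$ is convergent at $\gamma$, then $j$ is nondecreasing on $[1/\gamma,\infty)$. If $J$ is stable at $\gamma$, the same holds when $R=0$.*

*Proof.* Let the states be the values of $(\sigma,R,X,Y)$, with law $d$. Suppose that $j(t_1)<j(t_0)$ with $1/\gamma\le t_0<t_1$. The mean value theorem gives $t\in(t_0,t_1)$ and $g\in\partial J(R+\sigma(tX-Y))$ with $\mathbb E[g\sigma X]<0$.

Let $P_0$ keep $\sigma$ and redraw $(R,X,Y)$ from its law, conditioned on the new $X$ being equal to the old $Y$. Since $X\sim Y$, this preserves $d$. Set
$$P=\tfrac1{\gamma t}P_0+\big(1-\tfrac1{\gamma t}\big)\mathbf 1d^\top,\qquad r=R,\qquad \phi=-\sigma X .$$
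All entries of $P$ are positive. The feature has mean zero and is not identically zero. Also $\gamma P\phi=-\sigma Y/t$, so
$$\Delta_\theta=R+\theta\sigma(X-Y/t).$$
Thus $H(t)$ contains $\mathbb E[g\phi]>0$, and by (B) some solution stays in $[t,\infty)$. If $R=0$, this contradicts stability.

Flipping $\sigma$ shows that $H(-\theta)=-H(\theta)$. So another solution stays in $(-\infty,-t]$, which contradicts convergence. ∎

**Remark (Divergence).** Suppose that $j(t_1)<j(t_0)$ with $R=0$, that $J$ is convex, and that $J(aW)=a^2J(W)$ for $a>0$. Build the instance with $t$ just above $t_0$. Every subgradient then has $\mathbb E[g\phi]\ge(j(t)-j(t_1))/(t_1-t)>0$. By scaling, $h/\theta\ge c>0$ for all $\theta\ne0$ and $h\in H(\theta)$. So every nonzero solution diverges exponentially. Likewise, every iteration $\theta_{k+1}\in\theta_k+\alpha_kH(\theta_k)$ with $\theta_0\ne0$, $\alpha_k>0$ and $\sum\alpha_k=\infty$ diverges.

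**Theorem 1 (Uniqueness of the variance).** *If an objective $J$ is stable at discount factors arbitrarily close to $1$, then $J(W)$ is a function of $\mathrm{Var}\,W$.*

The idea is that a gradient which is not proportional to the centered error defines a planar polygon of nonzero area. A chain that travels slowly around this polygon turns the area into outward drift. The proof is in Appendix A.1.

**Theorem 2 (Lower bound from tails).** *Let $J$ be a convex objective that satisfies one of the following, where $W$ ranges over symmetric random variables.*

*(a) $1\le p<2$, and $J$ is bounded on $\{\|W\|_p\le\rho\}$ for some $\rho>0$.*

*(b) $2<p\le\infty$, and $\|W\|_p$ is bounded on $\{J(W)\le c\}$ for some $c>0$.*

*Then $J$ is not stable at any $\gamma>1/C_p$.*

The proof, in Appendix A.2, first violates Lemma 1 for an $L^q$ norm. Products of independent copies then amplify the violation until $J$ must exhibit it too. Since the conclusion of Lemma 1 fails, the remark gives actual divergence whenever $J$ scales quadratically.

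The objective $J_p$ satisfies (a) for $p<2$ and (b) for $p>2$. The next theorem therefore shows that the threshold is exact.

**Theorem 3 (Stability of central moments).** *Let $1\le p\le\infty$ and $\gamma<1/C_p$. Then $J_p$ is stable at $\gamma$, with exponential convergence. For arbitrary rewards, all solutions are bounded.*

*Proof.* Let $r=0$, $\theta\ne0$ and $g\in\partial J_p(\Delta_\theta)$, and let $\omega$ attain the minimum in $J_p(\Delta_\theta)$. Put
$$X=V_\theta+\frac{\omega}{1-\gamma},\qquad Y=PX,\qquad W=\Delta_\theta-\omega=\gamma Y-X .$$
Then $\|W\|_p\ge(1-\gamma)\|X\|_p>0$ and $\theta^\top\mathbb E[g\phi]=\mathbb E[gX]$. We show that $\mathbb E[gX]<0$.

We have $J_p\le\frac12\|\cdot\|_p^2$ with equality at $W$, so $g$ is a subgradient of $\frac12\|\cdot\|_p^2$ at $W$. Hence $\mathbb E[gW]=\|W\|_p^2$, and the dual norm of $g$ is $\|W\|_p$. It follows that
$$\mathbb E[gX]=\gamma\mathbb E[gY]-\|W\|_p^2\le(2\gamma-1)\|W\|_p\|X\|_p .$$
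This settles $p=1$ and $p=\infty$.

For $1<p<\infty$ we have $g=\|W\|_p^{2-p}|W|^{p-1}\operatorname{sgn}W$. Let $\nu$ be the probability measure proportional to $|W|^pd$. Put $f=\gamma Y/W$ on its support and $a=\mathbb E_\nu f$. Then $\mathbb E[gX]=\|W\|_p^2(a-1)$. Inequality (2) under $\nu$ gives
$$\|\gamma Y-aW\|_p\le C_p\|\gamma Y\|_p\le\gamma C_p\|X\|_p<\|X\|_p .$$
The states with $W=0$ can be included in the first inequality because $C_p\ge1$. If $a\ge1$, the left side equals $\|aX-(a-1)\gamma Y\|_p\ge\|X\|_p$, a contradiction. So $a<1$, as required.

Compactness of the unit sphere and homogeneity give $\theta^\top h\le-c|\theta|^2$ for all $h\in H(\theta)$, with $c>0$. This proves exponential convergence. For general $r$, divide $(r,\theta)$ by $|\theta|$. Upper semicontinuity gives $\theta^\top h\le-c|\theta|^2/2$ for all large $|\theta|$, which proves boundedness. ∎

**Table 1.** The supremum of the discount factors at which each objective is stable. The last row uses (b) with $p\to\infty$.

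| Objective | Critical discount |
|---|---|
| Variance, $J_2$ | $1$ |
| $J_{3/2}$ and $J_3$ | $3/(17+7\sqrt7)^{1/3}\approx0.913$ |
| $J_{4/3}$ and $J_4$ | $(1+2/\sqrt3)^{-1/4}\approx0.825$ |
| Mean absolute deviation $J_1$, and span $J_\infty$ | $1/2$ |
| Gini mean difference, CVaR deviation, centered Huber loss | at most $1/2$ |
| $\log\mathbb E\,e^{W-\mathbb EW}$ | at most $1/2$ |

Convergence for all rewards, which VMTD enjoys, is much more restrictive. Define
$$\kappa(\gamma)=\frac{1+\sqrt{1-\gamma^2}}{1-\sqrt{1-\gamma^2}} .$$

**Theorem 4 (Convergent objectives follow the variance).** *If a continuous objective $J$ is convergent at $\gamma$, then*
$$\mathrm{Var}\,W_1>\kappa(\gamma)\,\mathrm{Var}\,W_0\quad\Longrightarrow\quad J(W_1)\ge J(W_0).$$
*No smaller constant has this property, even for convex objectives.*

Lemma 1 lets us remove variance at any location and add about $\kappa(\gamma)$ times as much at any other, without decreasing $J$. Such moves connect the two laws. Sharpness comes from $J^K$. The proof is in Appendix A.3.

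For scale, $\kappa(0.9)\approx2.55$ and $\kappa(0.99)\approx1.33$. If $I$ is the indicator of an event of probability $u$, then $J_p(\sigma I)/\mathrm{Var}(\sigma I)=u^{2/p-1}/2$. Letting $u\to0$ and rescaling shows that, for finite $p\ne2$, the objective $J_p$ is not convergent at *any* positive discount factor.

### 4.1 On Objectives of the TD Error

One can also apply $J$ to the TD error $\delta=r(S)+\gamma V_\theta(S')-V_\theta(S)$, with $\partial J$ taken on the space of transitions. For continuous convex objectives, Theorems 2–4 hold for these dynamics too.

The positive results use only $\|Y\|_p\le\|X\|_p$, which also holds for $Y=X(S')$. The lower bounds use only Lemma 1. If $j(t_1)<j(t_0)$ there, convexity gives $j(t_1)<j(1/\gamma)$. Under $P_0$, the TD error at $\theta=1/\gamma$ is exactly $R+\sigma(X/\gamma-Y)$, so
$$J\big(\delta+(t_1-1/\gamma)\sigma X\big)<J(\delta).$$
By continuity, this persists under $P=(1-\varepsilon)P_0+\varepsilon\mathbf 1d^\top$ for small $\varepsilon>0$. Every subgradient then has $\mathbb E[g\phi]>0$, and the proof of Lemma 1 ends as before.

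## 5 Conclusion and Future Work

Up to reparametrization, the variance is the only measure of dispersion that supports the on-policy guarantee of Chen et al. at all discount factors. At a fixed discount, $C_p$ gives the exact room for stable convex objectives, and $\kappa(\gamma)$ gives the exact room for convergent continuous ones.

Our results concern the mean dynamics. We have not treated (1) convergence rates of the sampled recursions, (2) the boundary case $\gamma=1/C_p$, or (3) the corresponding constants for $\lambda$-returns.

## Appendix A: Detailed Proofs

### A.1 Proof of Theorem 1

Fix a probability space with $n\ge3$ atoms of masses $p_1,\dots,p_n>0$, and let $J_0$ be the restriction of $J$ to it. Suppose that $J_0$ is differentiable at a mean-zero $W\ne0$ and that its gradient $g$ is not a multiple of $W$. We show that $J$ is unstable for all $\gamma$ near $1$.

**The polygon.** Put $a_i=p_iW_i$ and $b_i=p_ig_i$. Both sequences sum to zero, so
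$$\Lambda:=\tfrac12\sum_{k<i}(a_kb_i-a_ib_k)=\sum_{k<i}a_kb_i+\tfrac12\sum_ia_ib_i .$$
Some pair of atoms has $a_kb_i\ne a_ib_k$. If we list these two next to each other, swapping them changes $\Lambda$. Reversing the whole list negates $\Lambda$. So we may order the atoms to make $\Lambda>0$.

**The chain.** Arrange the states $(i,l)$, for $1\le i\le n$ and $0\le l<N$, in a cycle in lexicographic order. Let $\varepsilon=\frac12\min_ip_i$. From $(i,l)$, advance with probability $\varepsilon/p_i$ and otherwise stay. The stationary mass of $(i,l)$ is $p_i/N$.

View $W$ and $g$ as functions of the state through $i$, and define
$$v(i,l)=\frac1\varepsilon\Big(N\sum_{k<i}a_k+la_i\Big).$$
Then $(P-I)v=W$, including at the last state because $\sum_i a_i=0$. Also
$$\varepsilon\,\mathbb E[gv]=N\sum_{k<i}a_kb_i+\frac{N-1}2\sum_ia_ib_i=N\Lambda-\tfrac12\sum_ia_ib_i .$$
Fix $N$ so large that this is positive.

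Take $r=0$ and $\phi=(\gamma P-I)^{-1}W$, so that $\Delta_1=W$. The operator $P-I$ is invertible on mean-zero functions, so $\phi\to v-\mathbb Ev$ as $\gamma\to1$. Hence $\mathbb E[g\phi]>0$ for all $\gamma$ near $1$.

We must check that $g\in\partial J(W)$ on this larger space. By the chain rule, some element of $\partial J(W)$ has average $g_i$ on each block $\{(i,l)\}_l$. The set $\partial J(W)$ is convex and invariant under permutations within blocks, so it contains $g$. By (B), $J$ is unstable for all $\gamma$ near $1$.

**Conclusion.** Under the hypothesis of the theorem, the gradient of $J_0$ on the mean-zero subspace is therefore radial at every nonzero point where it exists. It exists almost everywhere, by Rademacher's theorem.

Let $O_t$ be a one-parameter group of rotations of this subspace. By Fubini's theorem, for almost every $W$ the Lipschitz function $t\mapsto J_0(O_tW)$ has derivative zero almost everywhere, and so is constant. By continuity this holds for every $W$. The subspace has dimension at least $2$, so $J_0$ is constant on its spheres. Any two laws can be realized on one such probability space. Thus equal variances give equal values of $J$. ∎

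### A.2 Proof of Theorem 2

**Lemma 2.** *Let $1\le q\le\infty$ and $1<t_0<C_q$. There are $X\sim Y$ and $t_1>t_0$ with*
$$\|t_1X-Y\|_q<\|t_0X-Y\|_q .$$

*Proof.* For $q=\infty$, pick $t_1\in(t_0,2)$. Let $X$ be uniform on $\{1,\dots,n\}$, and let $Y=X-1$ except that $Y=n$ when $X=1$. For large $n$ and $t\in[t_0,t_1]$,
$$\|tX-Y\|_\infty=\max\{n-t,\ (t-1)n+1\}=n-t,$$
which decreases in $t$.

For $q<\infty$, we first find $U$ and $t_1>t_0$ with
$$\mathbb E|U|^q=1,\qquad \|t_1-U\|_q<\|t_0-U\|_q .\tag{4}$$
If $q=1$, pick $t_1\in(t_0,2)$, and let $U=t_1$ with probability $1/t_1$ and $U=0$ otherwise. Then $t_1$ is the unique median of $U$, which gives (4).

If $1<q<\infty$, let $t_1=C_q$ and take a two-valued $f$ with equality in (2). Since $C_q>1$, its mean is nonzero, and we scale it so that $\mathbb Ef=-1$. Put $X_0=(1+f)/t_1$. Then $X_0$ never vanishes, $\mathbb EX_0=0$, and $\|X_0\|_q=\|f\|_q$. We have $t_1X_0-f=1$. The variable $t_0X_0-f$ has mean $1$ and is nonconstant, so its norm exceeds $1$. Thus (4) holds for $U=f/X_0$ under the probability measure reweighted by $|X_0|^q$.

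Now let $\Pi_k=U_1\cdots U_k$ be products of independent copies of $U$, with $\Pi_0=1$. Draw $k$ uniformly from $\{0,\dots,n\}$, independently of these. Set $X=\Pi_k$, and set $Y=\Pi_{k+1}$ if $k<n$ and $Y=\Pi_0$ if $k=n$. Then $X\sim Y$, and
$$(n+1)\,\mathbb E|tX-Y|^q=n\,\mathbb E|t-U|^q+\mathbb E|t\Pi_n-1|^q .$$
The last term is at most $(t+1)^q$. By (4), a large $n$ proves the lemma. ∎

We now prove the theorem. Step 2 is an elementary form of the Boyd index construction (Lindenstrauss and Tzafriri 1979, Section 2.b). The use of tensor powers to extract an $L^q$ norm follows Aubrun and Nechita (2011). Suppose that $J$ is stable at some $\gamma>1/C_p$.

**Step 1: A norm.** In case (a), let $c>0$ bound $J$ on the given ball. In case (b), use the given $c$. Define
$$\|W\|_J=\inf\{a>0:J(\sigma W/a)\le c\}.$$
Since $J$ is a convex objective, this is a norm, it depends only on the law of $|W|$, and conditional expectation does not increase it. It is also monotone in $|W|$: if $|W'|\le|W|$, then $W'$ is a convex combination of sign changes of $W$.

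Let $F(u)$ be the norm of an indicator of probability $u$. Applying the last two properties to a product of independent indicators gives $uF(v)\le F(uv)\le F(v)$. So $f(x)=-\log F(e^{-x})$ satisfies
$$0\le f(x+y)-f(x)\le y\qquad(x,y\ge0).\tag{5}$$
In case (a), $\|W\|_J\le\|W\|_p/\rho$, so $f(x)\ge x/p-O(1)$. In case (b), $\|W\|_p$ is at most a constant times $\|W\|_J$, so $f(x)\le x/p+O(1)$.

**Step 2: Long ranges of nearly constant slope.** We claim that there are $s\in[0,1]$ and points $x_T\ge0$ with
$$\sup_{0\le y\le T}|f(x_T+y)-f(x_T)-sy|=o(T)\qquad(T\to\infty),\tag{6}$$
where $s\ge1/p$ in case (a) and $s\le1/p$ in case (b).

In case (a), let $M(T)=\sup_{x\ge0}[f(x+T)-f(x)]$. This function is subadditive and lies in $[0,T]$. By Fekete's lemma, $M(T)/T$ tends to its infimum $s$, and $s\ge1/p$ by Step 1. Choose $x_T$ with $f(x_T+T)-f(x_T)\ge sT-1$. For $0\le y\le T$,
$$sT-1-M(T-y)\le f(x_T+y)-f(x_T)\le M(y).$$
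Since $\sup_{y\le T}(M(y)-sy)=o(T)$, this proves (6).

In case (b), apply the same argument to $x-f(x)$, which also satisfies (5). It yields a slope $1-s\ge1-1/p$.

Put $q=1/s\in[1,\infty]$. In both cases $C_q\ge C_p>1/\gamma$.

**Step 3: Products.** Apply Lemma 2 with $t_0=1/\gamma$, and write $Z_l=t_lX-Y$ for $l=0,1$. Then $\|Z_1\|_q<\|Z_0\|_q$.

If $G$ is independent of $(X,Y)$, then $GX/a\sim GY/a$ for every $a>0$. Lemma 1 gives $J(\sigma GZ_1/a)\ge J(\sigma GZ_0/a)$, and hence $\|GZ_1\|_J\ge\|GZ_0\|_J$.

Let $Z_l^{(n)}$ be a product of $n$ independent copies of $Z_l$. Replacing one factor at a time gives
$$\|IZ_1^{(n)}\|_J\ge\|IZ_0^{(n)}\|_J\tag{7}$$
for every independent indicator $I$.

**Step 4: Evaluating the products.** Suppose that $Z_0$ and $Z_1$ each take at most $k$ values, all of probability at least $e^{-L}$, where $L>0$. Put $T=Ln$, and let $I$ have probability $v=e^{-x_T}$.

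Fix $l$. The variable $|Z_l^{(n)}|$ has at most $(n+1)^k$ nonzero values $w_i$, with probabilities $u_i\ge e^{-T}$. By monotonicity and the triangle inequality, the following hold up to a factor $(n+1)^k$:
$$\|IZ_l^{(n)}\|_J\approx\max_iw_iF(vu_i),\qquad \|Z_l\|_q^n=\|Z_l^{(n)}\|_q\approx\max_iw_iu_i^s .$$
By (6), $F(vu_i)=F(v)u_i^se^{o(n)}$ uniformly in $i$. Hence
$$\|IZ_l^{(n)}\|_J=F(v)\,\|Z_l\|_q^n\,e^{o(n)} .$$
For large $n$ this contradicts (7). ∎

### A.3 Proof of Theorem 4

The decomposition into mean-preserving spreads goes back to Rothschild and Stiglitz (1970). Paired transfers with a fixed exchange rate appear in Müller et al. (2017). Write $\zeta=\sqrt{1-\gamma^2}$.

By continuity, we may assume that $W_0$ and $W_1$ have rational values and probabilities. By shift invariance, we may assume that they have mean zero. Their laws $\mu_0,\mu_1$ then lie on grids $h\mathbb Z$ with arbitrarily small $h$.

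**Step 1: The exchange rate.** Take rationals $1/\gamma<t_0<t_1<z$, and an integer $L>0$ such that
$$m_l=L(z-t_l),\qquad n_l=L(zt_l-1)\qquad(l=0,1)$$
are integers. Put $u_-=m_0^2-m_1^2>0$, $u_+=n_1^2-n_0^2>0$ and $\bar t=(t_0+t_1)/2$. Then
$$\frac{u_+}{u_-}=\frac{z(z\bar t-1)}{z-\bar t}.$$
At $\bar t=1/\gamma$ and $z=(1+\zeta)/\gamma$, the right side equals $z^2=\kappa(\gamma)$. So we can choose the parameters with
$$\mathrm{Var}\,W_1/u_+>\mathrm{Var}\,W_0/u_- .\tag{8}$$

**Step 2: Two moves.** Let $\nu_{i,m}$ be the law of $(i+\sigma m)h$. Define the signed measures
$$\lambda_{ij}=(\nu_{j,n_1}-\nu_{j,n_0})-(\nu_{i,m_0}-\nu_{i,m_1}),\qquad e_k=\nu_{k,1}-\nu_{k,0}.$$
We claim that adding $\varepsilon\lambda_{ij}$ or $\varepsilon e_k$ to a law does not decrease $J$, provided that the law has mass at least $\varepsilon$ at every point involved.

For $\lambda_{ij}$, apply Lemma 1 at $t_0$ and $t_1$. Let $(R,X,Y)$ equal $(ih,Lh,Lhz)$ and $(jh,Lhz,Lh)$ with probability $\varepsilon$ each. On the remaining event, let $X=Y=0$ and let $R$ carry the rest of the law.

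For $e_k$, apply Lemma 1 with $Y=X$ and all rescalings of $X$. It shows that $a\mapsto J(R+a\sigma X)$ is nondecreasing on $(0,\infty)$, and hence on $[0,\infty)$. Take $(R,X)=(kh,h)$ with probability $\varepsilon$ and $X=0$ otherwise, and compare $a=0$ with $a=1$.

**Step 3: Decomposition.** Put $U_l(x)=\mathbb E|x-W_l|-|x|$. This function is continuous, nonnegative and compactly supported, and $\int U_l=\mathrm{Var}\,W_l$. Taking second differences gives
$$h(\mu_1-\mu_0)=\sum_k\big(U_1(kh)-U_0(kh)\big)e_k,\qquad \nu_{i,m}-\nu_{i,0}=\sum_k(m-|k-i|)_+\,e_k .$$
Consequently
$$\lambda_{ij}=\sum_k\big(w_+(k-j)-w_-(k-i)\big)e_k .$$
Here the weights $w_\pm$ are nonnegative, sum to $u_\pm$, and vanish outside $[-M,M]$, where $M=\max(m_0,n_1)$. Define
$$b_i=\frac1{u_-}\max_{|x-ih|\le Mh}U_0(x),\qquad c_j=\frac1{u_+}\min_{|x-jh|\le Mh}U_1(x).$$
For every $k$,
$$\sum_ib_iw_-(k-i)\ge U_0(kh),\qquad \sum_jc_jw_+(k-j)\le U_1(kh).\tag{9}$$

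As $h\to0$, we have $h\sum b_i\to\mathrm{Var}\,W_0/u_-$ and $h\sum c_j\to\mathrm{Var}\,W_1/u_+$. By (8), we can fix $h$ with $\sum c_j>B:=\sum b_i$. Scale the $c_j$ down so that they sum to $B$, which preserves (9). Then
$$h(\mu_1-\mu_0)=\sum_{i,j}\frac{b_ic_j}{B}\lambda_{ij}+\sum_ka_ke_k,\tag{10}$$
where $a_k\ge0$ is the sum of the two slacks in (9). Both sums are finite, and the first is omitted if $B=0$.

**Step 4: Performing the moves.** Let $\xi$ be uniform on all points involved in (10), and fix $\eta\in(0,1)$. Start from $(1-\eta)\mu_0+\eta\xi$. In each of $N$ rounds, add the terms on the right of (10) one at a time, each multiplied by $(1-\eta)/(hN)$.

Between rounds the law dominates $\eta\xi$, and within a round it changes by $O(1/N)$. For large $N$, Step 2 therefore applies to every move. We obtain
$$J\big((1-\eta)\mu_1+\eta\xi\big)\ge J\big((1-\eta)\mu_0+\eta\xi\big).$$
Letting $\eta\to0$ gives $J(W_1)\ge J(W_0)$.

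**Step 5: Sharpness.** We show that $J^K$ is convergent at $\gamma$ whenever $1\le K<\kappa(\gamma)$.

Take $\theta,\theta'$, with minimizers $\omega,\omega'$ and gradients $g,g'$. Put $X=V_{\theta-\theta'}+(\omega-\omega')/(1-\gamma)$ and $Y=PX$. The secant slopes of $\ell'$ lie in $[1,K]$, so $g-g'=w(\gamma Y-X)$ for a function $w$ with values in $[1,K]$.

Choose $c$ with $K(1-\zeta)/2<c<(1+\zeta)/2$. We have $\mathbb E[g-g']=0$ and $\mathbb EY^2\le\mathbb EX^2$, and pointwise $\gamma wXY\le cY^2+\gamma^2w^2X^2/(4c)$. Therefore
$$(\theta-\theta')^\top\big(H(\theta)-H(\theta')\big)=\mathbb E[wX(\gamma Y-X)]\le-\mathbb E\Big[\Big(w-c-\frac{\gamma^2w^2}{4c}\Big)X^2\Big].$$
The coefficient of $X^2$ is positive exactly when $(1-\zeta)/2<c/w<(1+\zeta)/2$. This holds on all of $[1,K]$. Also $\mathbb EX^2\ge\mathrm{Var}\,V_{\theta-\theta'}$. Thus $-H$ is continuous and strongly monotone, so it has a unique zero, which attracts every solution.

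Finally, let $I$ be an indicator of probability $u$. Direct minimization gives
$$\frac{J^K(I)}{J^K(-I)}=\frac{u+K(1-u)}{Ku+1-u}\longrightarrow K\qquad(u\to0).$$
Given $0<K'<K$, take $W_0=I$ and $W_1=-\sqrt{K'}\,I$ with $u$ small. Then $\mathrm{Var}\,W_1=K'\,\mathrm{Var}\,W_0$ and $J^K(W_1)<J^K(W_0)$. Since $K'$ can be arbitrarily close to $\kappa(\gamma)$, the constant is optimal. ∎
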